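# The Limits of Degree-Based Exploration in Online Collaborative Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that learns item values from feedback must decide which user tries which item. In the access-graph model of Banerjee, Sanghavi and Shakkottai, a planner who knows the graph guarantees each user a fraction $\Omega(\min\{1,r/d^*\})$ of her best reward. Here $r$ is the number of recommendations per user and $d^*$ is the makespan of the graph. Their local alternative, inverse-degree sampling, can be worse by a factor polynomial in the number $n$ of users.

We determine how much of this gap degree information can close. If every item carries its iterated degree statistics to depth $k$, the best possible worst-case loss is $n^{\Theta(1/\sqrt k)}$, for $k$ up to order $(\log n/\log\log n)^2$. Iterating the inverse-degree rule attains this. The converse holds even for centralized, adaptive algorithms with unlimited computation. In contrast, the loss falls to $O(n^{1/k})$ when local views include user names, and to a constant when the platform can remember the follower lists of the items it has seen.

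The main technical contribution is a graph whose structure stays hidden from degree statistics for about $\log n\cdot\log\Delta$ steps, up to $\log\log n$ factors, where $\Delta$ is the largest item degree.

## 1. Introduction

A content platform finds out whether an item is good by showing it to someone. When items are as plentiful as views, the work of trying them must be shared carefully. Users see only the sources they follow, so the right division of this work depends on the whole follower graph.

Banerjee, Sanghavi and Shakkottai (2016), henceforth BSS, model this with a bipartite *access graph* and require a guarantee for every user. They give two algorithms for a finite population. BPExp partitions the items among the users in advance and has competitive ratio $\Omega(\min\{1,r/d^*\})$. IDExp needs only follower counts. It explores an item with probability inversely proportional to its degree, and has ratio $\Omega(\min\{1,r/Z_{\max}\})$, where $Z_{\max}$ is the largest sum of inverse degrees around a user. The quotient $Z_{\max}/d^*$ can be of order $n$.

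BSS show that no other power of the degree can replace the inverse. This leaves open whether an adaptive rule could do better. It also leaves open the value of deeper statistics, such as the degrees of an item's followers and the degrees of their other items. Such statistics name no user and can be computed by local aggregation.

We answer both questions, and draw three conclusions.

- *Follower counts are already used optimally.* Given only item degrees, no algorithm improves on the order $r/Z_{\max}$ in the worst case, even when $d^*=1$.
- *Deeper statistics help slowly.* Tree examples suggest that depth $k$ should reduce the loss to about $n^{1/k}$. The true loss is $n^{\Theta(1/\sqrt k)}$.
- *The obstacle is anonymity.* Once user names are available, much less information about the graph suffices.

### 1.1 Summary of Our Contributions

**Model:** We use the finite-population setting of BSS. A *depth-$k$ algorithm* receives each item's degree statistics to depth $k$, and learns each user's neighborhood when she arrives. Its *loss* is the factor by which its competitive ratio falls below $\min\{1,r/d^*\}$.

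1. *Iterated inverse-degree sampling.* A simple depth-$k$ algorithm has loss at most $13\,\Delta^{\theta}n^{1/(\theta k)}$ for every $\theta\in(0,1]$ (Theorem 1).
2. *Depth one.* Every depth-1 algorithm has ratio at most $2r/Z_{\max}$ on graphs where $Z_{\max}/d^*$ is arbitrarily large (Theorem 2).
3. *Every depth.* Our main result gives graphs with $O(B^{s+\ell+1})$ users and item degrees at most $B^s$ on which depth $s\ell+1$ still leaves a loss of $B/(3s^2\ell)$ (Theorem 3). Consequently, over a wide range of $L$, the depth needed for loss $L$ is $\Theta(\log_L n\cdot\log_L\Delta)$ (Corollary 1).
4. *Names.* If each arriving user reveals the follower lists of her own items, constant loss is achievable with no advance knowledge of the edges (Theorem 4).

## 2. The Finite-Population Setting

### 2.1 System Model

**Access Graph:** $G=(N_U,N_I,E)$ is a bipartite graph between users and items, with no isolated vertices. We write $\mathcal N(\cdot)$ for neighborhoods, $d_i=|\mathcal N(i)|$, $n=|N_U|$ and $\Delta=\max_i d_i$.

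Assign each item to an adjacent user, its *owner*. The *makespan* $d^*(G)$ is the least possible maximum number of items per owner, and an assignment attaining it is a *balanced partition*. Also,
$$Z_{\max}(G)=\max_u\sum_{i\in\mathcal N(u)}\frac1{d_i}.$$

**Item Exploration:** Items have fixed unknown values $V(i)\ge0$, with ties ordered by a fixed rule. Users arrive in uniformly random order, and each is shown at most $r$ adjacent items. The first showing of an item reveals its value, after which the item is *pre-explored*.

**Objective:** Let $R^{\mathcal A}_r(u)$ be the total value shown to $u$ by algorithm $\mathcal A$. Let $R_r^*(u)$ be the total value of her $r$ best adjacent items. The competitive ratio is
$$\gamma^{\mathcal A}(G,r)=\inf_V\ \min_{u:\,R_r^*(u)>0}\frac{\mathbb E[R_r^{\mathcal A}(u)]}{R_r^*(u)}.$$
With full knowledge of $G$, BPExp achieves $\min\{r/(8d^*),1/4\}$ (BSS, Theorem 1).

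**Degree Information:** Double braces denote multisets. Define the *profiles* of items and users by
$$\phi_1(i)=d_i,\qquad \psi_k(u)=\{\!\{\phi_k(i):i\in\mathcal N(u)\}\!\},\qquad \phi_{k+1}(i)=\{\!\{\psi_k(u):u\in\mathcal N(i)\}\!\}.$$
By induction, $\phi_{k+1}(i)$ determines $\phi_k(i)$.

**Definition 1 (Depth-$k$ Algorithm).** A depth-$k$ algorithm is given $N_U$, $N_I$ and the profile $\phi_k(i)$ of every item in advance. When a user $u$ arrives, it learns her name and the set $\mathcal N(u)$. It may randomize, remember everything it has observed, and compute without limit.

**Definition 2 (Optimal Loss).** $\Lambda_k(n,\Delta)$ is the infimum of those $L$ for which some depth-$k$ algorithm satisfies
$$\gamma^{\mathcal A}(G,r)\ge \frac1L\min\Big\{1,\frac r{d^*(G)}\Big\}$$
for all $r$ and all graphs with at most $n$ users and item degrees at most $\Delta$.

### 2.2 Exploration via Iterated Inverse-Degree Sampling

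The degree of an item counts all its followers equally, although a heavily loaded follower contributes little exploration. We therefore discount each follower by her load, and repeat. This is Sinkhorn's matrix scaling applied to the adjacency matrix.

**Algorithm 1 (IDExp-$k$).**

1. Set $Z^{(0)}(u)=1$. For $j\ge1$, set
$$d_i^{(j)}=\sum_{u\in\mathcal N(i)}\frac1{Z^{(j-1)}(u)},\qquad Z^{(j)}(u)=\sum_{i\in\mathcal N(u)}\frac1{d_i^{(j)}}.$$
2. Give each user $u$ the following probability distribution on $\mathcal N(u)$:
$$p_u(i)=\frac1k\sum_{j=1}^k\frac1{d_i^{(j)}Z^{(j)}(u)}.$$
3. When $u$ arrives, toss a fair coin. On heads, *explore*: show the items drawn in $r$ independent samples from $p_u$. On tails, *exploit*: show her $r$ best pre-explored items.

Since $d_i^{(j)}$ is a function of $\phi_j(i)$, this is a depth-$k$ algorithm. For $k=1$ it samples by inverse degree.

**Theorem 1.** Let $Z_k(G)=\max_u Z^{(k)}(u)^{1/k}$. Then
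$$\gamma^{\text{IDExp-}k}(G,r)\ge\frac1{13}\min\Big\{1,\frac r{Z_k(G)}\Big\}.$$
Moreover $Z_k(G)\le Z_{\max}(G)$, and for every $\theta\in(0,1]$,
$$Z_k(G)\le d^*(G)\,\Delta^\theta\, n^{1/(\theta k)}.$$

**Remarks:**

- The algorithm does not need to know $d^*$, $\Delta$, $n$ or $\theta$.
- Taking $\theta=1/\sqrt k$ bounds the loss by $13n^{2/\sqrt k}$.
- Taking $\theta=1/\ln(e\Delta)$ gives constant loss once $k\ge\ln n\cdot\ln(e\Delta)$.

*Proof Outline:* In iteration $j$, item $i$ receives total sampling probability $d_i^{(j+1)}/d_i^{(j)}$. These ratios telescope, so it is enough to bound the growth of $Z^{(j)}$. We compare the moment $\sum_u Z^{(j)}(u)^\theta$ with a balanced partition. Section 6 has the proof.

## 3. Converse Results

**Follower Counts:** BSS (Theorem 6) rule out sampling in proportion to other powers of the degree. The next result covers every use of item degrees.

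**Theorem 2.** For all integers $B\ge2$ and $d\ge1$, there is a family of graphs with $d^*\le d$ and $Z_{\max}=dB^2/(B+1)$ with the following property. For every $r$ and every depth-1 algorithm $\mathcal A$, some graph $G$ in the family has
$$\gamma^{\mathcal A}(G,r)\le \frac{2r}{Z_{\max}(G)}.$$

**Arbitrary Depth:** In our main result, the size of the graph depends on the sum $s+\ell$, while the depth it defeats is the product $s\ell$.

**Theorem 3.** Let $s\ge2$, $\ell\ge1$, $d\ge1$ and $B\ge3s^2\ell$ be integers. There is a family of graphs with
$$n\le4B^{s+\ell+1},\qquad \Delta\le B^s,\qquad d^*\le d$$
with the following property. For every $r$, every $k\le s\ell+1$ and every depth-$k$ algorithm $\mathcal A$, some graph $G$ in the family has
$$\gamma^{\mathcal A}(G,r)\le\frac{3s^2\ell}{B}\cdot\frac rd.$$

**Corollary 1.**

(a) For all $n\ge1$ and $k\ge2$,
$$\frac{n^{1/(2\sqrt k+3)}}{96\,k^{3/2}}\ \le\ \Lambda_k(n,n)\ \le\ 13\,n^{2/\sqrt k}.$$

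(b) Let $n$ be sufficiently large, let $L\ge(\ln n)^3$ be an integer, and let $L^{12}\le\Delta\le n$. The least $k$ with $\Lambda_k(n,\Delta)\le L$ is
$$\Theta\big(\log_L n\cdot\log_L\Delta\big),$$
with absolute constants.

**Remarks:**

- In the range of (b), IDExp-$k$ uses the least possible depth up to a constant factor.
- With unrestricted degrees, the depth needed for polylogarithmic loss is $\Theta((\log n/\log\log n)^2)$.
- The hard instances have one item of value 1, and all other items have value 0.

### 3.1 Proof Outlines of Converse Results

We start from a large set $K$ of items. Almost every item of $K$ has a dedicated user, but $B$ of them share a single user. The remaining users adjacent to $K$ are too few to explore much of it. An algorithm can therefore serve the shared user well only if the profiles single out her items.

Padding delays this discovery. One can gain a step by adding $B$ times as many items, as in a tree. One can also gain a step by adding vertices of $B$ times larger degree, as in Kuhn, Moscibroda and Wattenhofer (2016). Using one method after the other only adds the two delays.

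To multiply them, we pack $s$ steps of the second kind into a *biregular* gadget that enlarges the item set by a factor of about $B$. Being biregular, the gadget reveals nothing until something outside it distinguishes its item classes. It comes in two versions, open and closed, and once its largest class is exposed it conceals its version for $s$ steps. We combine $\ell$ gadgets in a product, so that the version of each is what exposes the largest class of the next. All the gadgets use the same range of degrees. Appendix A has the full proofs.

## 4. Discussion and Extensions

### 4.1 Exploration with User Names

Theorem 3 depends on profiles being anonymous. The ball-averaging method of Floréen et al. (2008), used with a random radius, gives the following comparison.

**Proposition 1.** Suppose each user sees the subgraph within distance $4k$ of her, with vertex names. Then there are exploration distributions, computed from these views, with loss at most $13n^{1/k}$.

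If the platform remembers what it sees, as Definition 1 allows, distance two is enough.

**Theorem 4.** Suppose the algorithm initially knows only $n$. When $u$ arrives, it learns her name, the set $\mathcal N(u)$, and the sets $\mathcal N(i)$ for $i\in\mathcal N(u)$. There is such an algorithm with
$$\gamma(G,r)\ge\frac1{128}\min\Big\{1,\frac r{4d^*(G)}\Big\}\quad\text{for every }G.$$

Both results are proved in Appendix B.

### 4.2 Anonymous Load Balancing

Consider a deterministic algorithm in which nodes have no identifiers, broadcast to their neighbors, and receive multisets of messages. Message-passing graph neural networks without distinguishing node features have this form. After $2k-2$ rounds, the state of a node is a function of its depth-$k$ profile.

Suppose such an algorithm computes, from the states of $u$ and $i$, a fractional assignment $y_{ui}$ of items to users with maximum load at most $Ld^*$. Normalizing at each user gives distributions with $p_u(i)\ge y_{ui}/(Ld^*)$. Lemma 1 below then gives $\Lambda_k\le13L$.

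By Corollary 1, a polylogarithmic approximation therefore needs $\Omega((\log n/\log\log n)^2)$ rounds. With identifiers, normalizing the distributions of Proposition 1 at each item achieves one in $O(\log n/\log\log n)$ rounds. Identifiers thus give a quadratic speedup. Random labels passed in messages can serve as identifiers, so the lower bound does not apply to protocols that use them.

### 4.3 Remaining Gaps

The exponents in Corollary 1(a) differ by a factor that tends to 4, and we have not determined the correct constant. For a large constant loss, the required depth lies between $\Omega((\log n/\log\log n)^2)$ and $O(\log^2 n)$. We do not treat the infinite-horizon setting.

## 5. Related Work

**Online Recommendation:** The model, the parameters $d^*$ and $Z_{\max}$, and the random split between exploring and exploiting are due to BSS. Their bounds against all algorithms concern graphs where the two parameters essentially agree, so they do not measure the cost of local information. Other work on online collaborative filtering, such as Bresler, Chen and Shah (2014) and Karzand and Bresler (2025), studies latent preference types rather than an access graph.

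**Local Algorithms:** Choosing exploration distributions is a max-min linear program. Floréen et al. (2008) give tree-like lower bounds and a ball-averaging algorithm for such programs.

The closest lower-bound technique is the cluster tree of Kuhn, Moscibroda and Wattenhofer (2016). It shows that constant approximations to matching and covering need $\Omega(\log\Delta/\log\log\Delta)$ rounds. We borrow its idea of hiding sparse edges behind geometrically denser ones, which also appears in Behnezhad, Roghani and Rubinstein (2023). The switchable biregular gadget and its product are, to our knowledge, new. These earlier bounds hold with identifiers, and Proposition 1 shows that no such bound can reach the depth in Theorem 3.

Profiles are the colors of color refinement. Xu et al. (2019) relate these to graph neural networks.

**Scaling and Load Balancing:** The iteration in Algorithm 1 is due to Sinkhorn (1964). That polylogarithmically many rounds suffice for allocation problems of this kind is known in several forms. See Young (2001), Agrawal, Mirrokni and Zadimoghaddam (2018), Assadi, Bernstein and Langley (2020), and Bernstein, Gupta and Wang (2026). The role of Theorem 1 is to give a per-item tradeoff at every depth that matches our converse.

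**Online Matching:** Theorem 4 adapts the backward analysis of Kesselheim et al. (2013), which Soto, Turkieltaub and Verdugo (2021) used for per-element guarantees.

## 6. Proofs of Competitive-Ratio Guarantees

### 6.1 A Preliminary Lemma

The following is a version of the argument in BSS.

**Lemma 1.** Let each user $u$ have a distribution $p_u$ on $\mathcal N(u)$ that depends only on $G$. Suppose $\sum_{u\in\mathcal N(i)}p_u(i)\ge c$ for every item $i$. Then step 3 of Algorithm 1 achieves $\gamma(G,r)\ge\frac1{13}\min\{1,rc\}$.

*Proof.* Draw every user's samples in advance, independently of the coins and the arrival order. Fix a user $u$ and one of her $r$ best items $i$. Some user's samples contain $i$ with probability
$$1-\prod_{v\in\mathcal N(i)}(1-p_v(i))^r\ge1-e^{-rc}.$$

Condition on the samples and fix such a user $v$. If $v=u$, she is shown $i$ whenever she explores. Otherwise, with probability $1/8$, $v$ arrives before $u$, $v$ explores and $u$ exploits. In that case too, $u$ is shown $i$.

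So each of her $r$ best items is shown to her with probability at least $(1-e^{-rc})/8\ge\min\{1,rc\}/13$. Multiply by the values and sum. ∎

### 6.2 Performance Analysis: Iterated Inverse-Degree Sampling

*Proof of Theorem 1.* By the definition of $d_i^{(j+1)}$ and the AM–GM inequality,
$$\sum_{u\in\mathcal N(i)}p_u(i)=\frac1k\sum_{j=1}^k\frac{d_i^{(j+1)}}{d_i^{(j)}}\ge\Big(\frac{d_i^{(k+1)}}{d_i}\Big)^{1/k}\ge\frac1{Z_k(G)}.$$
Lemma 1 gives the first claim.

If $Z^{(j-1)}\le z$ everywhere, then $d_i^{(j)}\ge d_i/z$, and so $Z^{(j)}\le zZ_{\max}$ everywhere. Hence $Z_k\le Z_{\max}$.

For the last claim, let $\Phi_j=\sum_uZ^{(j)}(u)^\theta$, so that $\Phi_0=n$. Fix $j\ge1$, and put
$$a_u=\frac1{Z^{(j-1)}(u)},\qquad y_u=a_uZ^{(j)}(u).$$
Let $M(i)$ be the owner of $i$ in a balanced partition. Hölder's inequality and the bound $d_i^{(j)}\ge a_{M(i)}$ give
$$\sum_ua_u^{-\theta}y_u=\sum_i\frac{\sum_{u\in\mathcal N(i)}a_u^{1-\theta}}{d_i^{(j)}}\le\Delta^\theta\sum_i\big(d_i^{(j)}\big)^{-\theta}\le\Delta^\theta\sum_ia_{M(i)}^{-\theta}\le d^*\Delta^\theta\,\Phi_{j-1}.$$

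The weights $a_u^{-\theta}/\Phi_{j-1}$ sum to one. By concavity of $y\mapsto y^\theta$,
$$\Phi_j=\sum_ua_u^{-\theta}y_u^\theta\le(d^*\Delta^\theta)^\theta\,\Phi_{j-1}.$$
Therefore $Z^{(k)}(u)^\theta\le\Phi_k\le n(d^*\Delta^\theta)^{\theta k}$ for every $u$. Raise both sides to the power $1/(\theta k)$. ∎

## Appendix A. Converse Results

### A.1 Hiding One User's Items

Let $G_0$ be a bipartite graph containing a set $K$ of $N\ge B$ items, which together have at most $m$ neighbors. Let $u^*,v_{B+1},\dots,v_N$ be further users of $G_0$, with no neighbors in $K$. We call the users $v_j$ *dedicated*.

For an ordering $\sigma=(i_1,\dots,i_N)$ of $K$, form $G_\sigma$ by joining $u^*$ to $i_1,\dots,i_B$ and joining $v_j$ to $i_j$ for each $j>B$. Form $G_\sigma^d$ by replacing every item with $d$ copies that have the same neighbors. Clearly $d^*(G_\sigma^d)\le d\cdot d^*(G_\sigma)$.

**Lemma 2.** Suppose that for every item $i$, the profile $\phi_k(i)$ in $G_\sigma$ does not depend on $\sigma$. Then for every depth-$k$ algorithm $\mathcal A$ there is a $\sigma$ with
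$$\gamma^{\mathcal A}(G_\sigma^d,r)\le\frac rd\Big(\frac1B+\frac mN\Big).$$

*Proof.* Copying the items only multiplies the multiplicities in each user profile by $d$. So the depth-$k$ item profiles in $G_\sigma^d$ do not depend on $\sigma$ either.

Choose $\sigma$ uniformly, and let the *target* be a uniformly random copy of $i_1$. Give the target value 1 and all other items value 0. Then $R_r^*(u^*)=1$. By averaging, it suffices to bound the probability that $u^*$ is shown the target.

Fix the algorithm's random bits, and consider the *null run*, in which all values are 0. The true run and the null run make the same choices up to and including the first showing of the target. Hence $u^*$ can be shown the target only if one of the following occurs in the null run.

*Case 1: the target is shown to $u^*$.* Given the graph and the arrival order, the null run is determined, and the target is uniform among $dB$ items. This case has probability at most $r/(dB)$.

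*Case 2: the target is shown to a $G_0$-neighbor $v$ of $K$ who arrives before $u^*$.* Fix $v$, and let $X\le N-B$ be the number of dedicated users who arrive after $v$. Condition on an arrival order in which $v$ precedes $u^*$, and on the items $i_j$ of the dedicated users who precede $v$. This determines what $v$ is shown, while the target remains uniform among $d(X+B)$ items.

Given $X$, user $u^*$ arrives after $v$ with probability $(X+1)/(N-B+2)$. The probability for this $v$ is therefore at most
$$\mathbb E\Big[\frac{X+1}{N-B+2}\cdot\frac r{d(X+B)}\Big]\le\frac r{dN},$$
because $(X+1)/(X+B)\le(N-B+1)/N$. Sum over the at most $m$ choices of $v$. ∎

*Proof of Theorem 2.* Let the item set be $K$, with $N=B^2$. In $G_0$, join $m=B$ hub users to all of $K$, and add no other edges.

Every item of $G_\sigma$ has degree $B+1$, so Lemma 2 applies with $k=1$. Matching $i_1,\dots,i_B$ to the hubs and the other items to their dedicated users shows that $d^*(G_\sigma)=1$. The hubs attain $Z_{\max}(G_\sigma^d)=dB^2/(B+1)\le dB$. Lemma 2 bounds the ratio by $2r/(dB)\le2r/Z_{\max}$. ∎

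### A.2 A Biregular Delay Gadget

Fix $s,\ell,B$ as in Theorem 3, and define
$$q_0=s,\qquad q_t=(B+t-1)\,q_{t-1}.$$
Since $B\ge s^2$, for $0\le t\le s$ we have
$$q_t\le sB^te^{s^2/(2B)}\le2sB^t.\tag{1}$$

Let $N$ be a multiple of $B^s$. A *gadget of scale $N$* has item classes $C_0,\dots,C_s$, with
$$|C_0|=\dots=|C_{s-1}|=N,\qquad|C_s|=(B-1)N.$$
It has two versions, *open* and *closed*.

Its users are divided into levels $1,\dots,s$. Every level-$t$ user has $(B-1)B^{c-1}$ neighbors in $C_c$ for each $c>t$. She has $B^t$ further neighbors in $C_0\cup\dots\cup C_t$, placed according to her class:

| User class | Number of users | The $B^t$ further neighbors |
|---|---|---|
| Level 1, open version | $sN$ | one in $C_0$ and $B-1$ in $C_1$ |
| Level 1, closed version, first class | $sN/B$ | all in $C_0$ |
| Level 1, closed version, second class | $sN(B-1)/B$ | all in $C_1$ |
| Level $t\ge2$, both versions, class $H_{t,j}$ for $0\le j<t$ | $Nh_{t,j}/B^t$ | all in $C_j$ |

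Here
$$h_{t,j}=q_{t-1}-q_{t-2}\quad(j\le t-2),\qquad h_{t,t-1}=(t-1)\,q_{t-2}.$$

We join each user class $H$ to each item class $C$ by a simple biregular graph. For user degree $a$, such a graph exists whenever $a\le|C|$ and $|C|$ divides $a|H|$: give the users consecutive intervals of length $a$ in a cyclic order of $C$.

Both conditions hold. All user degrees are at most $B^s\le N$. The size of a level-$t$ class is a multiple of $N/B^t$, so its number of edges to $C_c$, for $c>t$, is a multiple of $(B-1)N$. Each edge count arising from the last column of the table is a multiple of $N$, and these edges go to classes of size $N$.

By construction, the number of neighbors that an item has in each user class does not depend on $N$. Let $W_t$ be the set of users of level at most $t$.

**Lemma 3.** In both versions:

(a) For $0\le j<t\le s$, every item of $C_j$ has exactly $q_{t-1}$ neighbors in $W_t$.

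(b) Every user has degree $B^s$, and every item has degree $q_{s-1}$.

(c) The items of $C_1\cup\dots\cup C_{s-1}$ can be matched to distinct level-1 users. In the open version, so can the items of $C_0\cup\dots\cup C_{s-1}$.

(d) In the closed version, at most $2s^2N/B$ users are adjacent to $C_0$.

*Proof.* We have $|W_1|=sN=Nq_1/B$. For $t\ge2$, we have $\sum_jh_{t,j}=(t-1)q_{t-1}$, so level $t$ has $N(t-1)q_{t-1}/B^t$ users. Induction gives
$$|W_t|=Nq_t/B^t.\tag{2}$$

For $1\le j\le s$, there are exactly $(B-1)Nq_{j-1}$ edges between $C_j$ and $W_j$. For $j=1$ this is read from the table. For $j\ge2$, level $j$ has no edges to $C_j$, so the count is $|W_{j-1}|(B-1)B^{j-1}$, and (2) applies.

(a) For $1\le j<s$, an item of $C_j$ therefore has
$$(B-1)q_{j-1}+h_{j+1,j}=(B+j-1)q_{j-1}=q_j$$
neighbors in $W_{j+1}$. An item of $C_0$ has $s=q_0$ neighbors in $W_1$. This proves the case $t=j+1$. Each further level $t$ adds $q_{t-1}-q_{t-2}$ neighbors.

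(b) A level-$t$ user has degree $B^t+\sum_{c>t}(B-1)B^{c-1}=B^s$. For items outside $C_s$, use (a) with $t=s$. The class $C_s$ has $(B-1)Nq_{s-1}$ edges, shared equally by $(B-1)N$ items.

(c) In the open version, split each item of $C_0,\dots,C_{s-1}$ equally among its level-1 neighbors. By biregularity, each of the $sN$ users receives total weight one.

In the closed version, do the same for $C_1,\dots,C_{s-1}$ using only the second class. That class has $sN(B-1)/B\ge(s-1)N$ users, so each receives weight at most one. In both cases Hall's theorem gives the matching.

(d) Level $t$ has at most $Nq_{t-1}/B^t$ users adjacent to $C_0$. By (1), this is at most $2sN/B$. Sum over the $s$ levels. ∎

For $0\le t<s$, define the *$t$-signature* of a user to be the multiset containing $\max\{j,t\}$ once for each neighbor she has in $C_j$. It describes her neighborhood when $C_0,\dots,C_t$ cannot be told apart. The next lemma says that one step of refinement exposes at most one more class, and that the version is exposed last.

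**Lemma 4.** For an item of $C_j$, consider the multiset of $t$-signatures of its neighbors.

(a) If $1\le t<s$, this multiset depends only on $t$ and $\max\{j,t-1\}$. In particular, it depends on neither the version nor the scale.

(b) If $t=0$, it depends only on $j$ and the version.

*Proof.* Part (b) follows from biregularity between classes, since the degrees do not depend on $N$.

For (a), all users of $W_t$ have the same $t$-signature, and it is the same in both versions. For $t'>t$, the $t$-signature of a user in $H_{t',j}$ depends only on $t'$ and $\max\{j,t\}$.

Suppose $j\le t-1$. By Lemma 3(a), the item has $q_{t-1}$ neighbors in $W_t$. For each $t'>t$ we have $j\le t'-2$. So the item has $q_{t'-1}-q_{t'-2}$ neighbors of level $t'$, all in $H_{t',j}$. Since $\max\{j,t\}=t$, neither the counts nor the signatures depend on $j$.

Suppose $j\ge t$. Then $\max\{j,t-1\}$ determines $j$. The item's numbers of neighbors in $W_1$ and in each class $H_{t',j'}$ are the same in both versions and at every scale. These numbers determine the multiset. ∎

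### A.3 The Product Graph

**Items:** For each vector
$$z=(z_1,\dots,z_{\ell+1})\in\{0,1,\dots,s\}^\ell\times\{0,s\},$$
create a block $I_z$ of $B^s(B-1)^{|\{g:z_g=s\}|}$ items. A *$g$-line* is the collection of blocks obtained by varying $z_g$ while fixing the other coordinates.

**Users:** There are three kinds.

1. *Private users.* Each item with $z_1=s$ gets its own user of degree one.
2. *Gadget users.* For $g\le\ell$, the blocks of a $g$-line have sizes $N,\dots,N,(B-1)N$ for some multiple $N$ of $B^s$. On each such line, build a gadget with new users, taking $C_j$ to be the block with $z_g=j$. Call it a *$g$-gadget*. **It is open if $z_{g+1}=s$, and closed otherwise.**
3. *Final users.* Each $(\ell+1)$-line has two blocks, of sizes $N$ and $(B-1)N$ for some $N$. Partition their union into $N$ sets of size $B$, and join a new user to each set.

The partitions in step 3 are fixed arbitrarily, except on the line consisting of
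$$K=I_{(0,\dots,0,0)}\qquad\text{and}\qquad K'=I_{(0,\dots,0,s)}.$$
There $N=|K|=B^s$, and the final users are $u^*$, the dedicated users $v_{B+1},\dots,v_N$, and $B-1$ fillers. Each dedicated user receives $B-1$ fixed items of $K'$, and each filler receives $B$. This uses all of $K'$, since
$$(N-B)(B-1)+(B-1)B=(B-1)N.$$

Let $G_0$ be the graph built so far. Joining $K$ to $u^*$ and to the dedicated users as in Section A.1 completes the partition and gives $G_\sigma$.

**Lemma 5.** Every $G_\sigma$ has at most $4B^{s+\ell+1}$ users, item degrees at most $B^s$, and makespan 1. In $G_0$, at most $2s^2\ell|K|/B$ users are adjacent to $K$.

*Proof.* The number of items is
$$n_I=B^{s+1}(B+s-1)^\ell\le B^{s+\ell+1}e^{s\ell/B}\le2B^{s+\ell+1}.$$
There are at most $n_I$ private users and exactly $n_I/B$ final users. By Lemma 3(b) and (1), there are $\ell n_Iq_{s-1}/B^s\le2s\ell n_I/B$ gadget users. Since $B\ge2s\ell+1$, the total is at most $2n_I$.

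Every item has degree at most $\ell q_{s-1}+2\le2s\ell B^{s-1}+2\le B^s$.

In $G_0$, the block $K$ has no private or final neighbors, and it is the class $C_0$ of $\ell$ closed gadgets. Lemma 3(d) bounds its neighborhood.

It remains to match the items. For $z\ne0$, let $g$ be the least index with $z_g\ne0$.

- If $z_g<s$, then $g\le\ell$, and $I_z$ is one of the classes $C_1,\dots,C_{s-1}$ of its $g$-gadget.
- If $z_g=s$ and $g>1$, then $I_z$ is the class $C_0$ of an open $(g-1)$-gadget.
- If $z_g=s$ and $g=1$, then the items of $I_z$ have private users.

Different gadgets have disjoint users. Lemma 3(c) therefore matches all items outside $K$, using only private and level-1 users.

In $K$, match $i_j$ to $v_j$ for $j>B$. Each of $i_1,\dots,i_B$ has $h_{2,0}=s(B-1)\ge B$ level-2 neighbors in its 1-gadget. These users are still free, so the $B$ items can be matched greedily. ∎

For $1\le k\le s\ell+1$, write $k=gs-t$ with $0\le t<s$, and define the *label*
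$$\lambda_k(z)=\big(z_1,\dots,z_{g-1},\max\{z_g,t\}\big).$$
As $k$ grows, the label exposes the coordinates in order, spending $s$ steps on each.

**Lemma 6.** For $1\le k\le s\ell+1$, there is a function $F_k$, not depending on $\sigma$, such that $\phi_k(i)=F_k(\lambda_k(z))$ for all $z$ and all $i\in I_z$ in $G_\sigma$.

*Proof.* We use induction on $k$. An item of $I_z$ has degree $\ell q_{s-1}+1+\mathbf 1\{z_1=s\}$. This is a function of $\lambda_1(z)=\max\{z_1,s-1\}$.

Assume the claim for $k=gs-t\le s\ell$, so that $g\le\ell$. Call the multiset of $\lambda_k$-labels of a user's items her *type*. By the induction hypothesis, her type determines her profile $\psi_k$. It is therefore enough to show that $\lambda_{k+1}(z)$ determines the multiset of types of the neighbors of an item $i\in I_z$, independently of $\sigma$.

Note that $\lambda_{k+1}(z)$ determines $\lambda_k(z)$. Also, since $t<s$, the label $\lambda_k(z)$ tells us whether $z_f=s$ for each $f\le g$. We consider the neighbors of $i$ in four groups.

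*Private and final users.* The item has one final user, of degree $B$. It has a private user exactly when $z_1=s$. Since $\lambda_k$ ignores the last coordinate, all items of these users have label $\lambda_k(z)$, whatever $\sigma$ is.

*The $f$-gadget, for $g<f\le\ell$.* All items of this gadget have label $\lambda_k(z)$. By Lemma 3(b), in either version it contributes $q_{s-1}$ neighbors, each with $B^s$ items of that label.

*The $f$-gadget, for $f<g$.* The label $\lambda_k(z)$ determines $z_f$ and the labels of all blocks on the $f$-line. It also determines the version, because $f+1\le g$. Lemma 4(b) then determines the types contributed by this gadget.

*The $g$-gadget.* A user's type is determined by $z_1,\dots,z_{g-1}$ and her $t$-signature. If $t\ge1$, then
$$\lambda_{k+1}(z)=(z_1,\dots,z_{g-1},\max\{z_g,t-1\}),$$
and Lemma 4(a) applies. If $t=0$, then
$$\lambda_{k+1}(z)=(z_1,\dots,z_g,\max\{z_{g+1},s-1\}).$$
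This gives both $z_g$ and the version, so Lemma 4(b) applies. ∎

*Proof of Theorem 3.* Take the family $\{G_\sigma^d\}$. Copying items changes neither the users nor the item degrees, so Lemma 5 gives the stated parameters. By Lemma 6, Lemma 2 applies for every $k\le s\ell+1$. It gives a $\sigma$ with
$$\gamma^{\mathcal A}(G_\sigma^d,r)\le\frac rd\cdot\frac{1+2s^2\ell}B\le\frac{3s^2\ell}B\cdot\frac rd.\qquad∎$$

### A.4 Choosing the Parameters

*Proof of Corollary 1.* In the lower bounds we use Theorem 3 with $r=d=1$.

(a) The upper bound is Theorem 1 with $\theta=1/\sqrt k$. For the lower bound, take
$$s=\ell=\lceil\sqrt k\rceil,\qquad B=\big\lfloor(n/4)^{1/(2s+1)}\big\rfloor.$$
If $B\ge3s^3$, Theorem 3 gives $\Lambda_k\ge B/(3s^3)$. Otherwise we use $\Lambda_k\ge1$. In both cases,
$$\Lambda_k(n,n)\ge\frac{B+1}{6s^3}\ge\frac{n^{1/(2s+1)}}{12s^3}.$$
Finally, $s\le\sqrt k+1\le2\sqrt k$.

(b) For the upper bound, take $\theta=1/(3\log_L\Delta)$ and $k=\lceil9\log_Ln\cdot\log_L\Delta\rceil$. Theorem 1 gives loss at most $13L^{2/3}$, which is at most $L$ for large $n$.

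For the lower bound, take
$$B=L^2,\qquad s=\big\lfloor\tfrac16\log_L\Delta\big\rfloor\ge2,\qquad\ell=\big\lfloor\tfrac16\log_Ln\big\rfloor.$$
Then $B^s\le\Delta$, and $4B^{s+\ell+1}\le4n^{5/6}\le n$ for large $n$. Also $3s^2\ell<(\ln n)^3\le L$. Theorem 3 gives $\Lambda_k(n,\Delta)\ge L^2/(3s^2\ell)>L$ for all $k\le s\ell+1$. Since $s\ell\ge\frac1{144}\log_Ln\cdot\log_L\Delta$, the claim follows. ∎

## Appendix B. Exploration with User Names

*Proof of Proposition 1.* Distances are measured in $G$. For a user $w$ and $0\le j<k$, let $M_{w,j}$ be a balanced partition of the items within distance $2j+1$ of $w$ among all their neighbors. Choose it by a fixed rule using vertex names. Its makespan is at most $d^*$.

User $u$ picks $j$ uniformly, and then picks a uniform user $w$ within distance $2j+2$ of her. She samples uniformly from the items she owns in $M_{w,j}$, or from $\mathcal N(u)$ if she owns none. This requires a view of radius at most $4k$.

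Fix an item $i$, and let $\beta_j$ be the number of users within distance $2j+1$ of it. For each such user $w$, the owner of $i$ in $M_{w,j}$ picks $w$ with probability at least $1/\beta_{j+1}$, given $j$. Hence
$$\sum_up_u(i)\ge\frac1{d^*k}\sum_{j=0}^{k-1}\frac{\beta_j}{\beta_{j+1}}\ge\frac1{d^*}\Big(\frac{\beta_0}{\beta_k}\Big)^{1/k}\ge\frac1{d^*n^{1/k}}.$$
Apply Lemma 1. ∎

*Proof of Theorem 4.* For a nonempty set $A$ of users, let $M_A$ be a balanced partition of the items $\mathcal N(A)$ among all their neighbors, chosen by a fixed rule. Let $D_A\le d^*$ be its makespan. The algorithm can compute $M_A$ once the users in $A$ have arrived.

The *$A$-trigger* of an item $i\in\mathcal N(A)$ is its owner in $M_A$, if that owner is in $A$. Otherwise it is the user of $\mathcal N(i)\cap A$ with the smallest name.

**The algorithm.** Let $x_j$ be the $j$th arrival, let $A_j=\{x_1,\dots,x_j\}$, and let $T=\lceil n/2\rceil$. At each step $j$ with $T/2<j\le T$, do the following before serving $x_j$.

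- *Offer* every item whose $A_j$-trigger is $x_j$ to its owner in $M_{A_j}$. That owner is either $x_j$ or a user who has not yet arrived.
- Accept each offer independently with probability $\min\{1,r/(4D_{A_j})\}$, and append each accepted item to its owner's queue.

Every arriving user tosses a fair coin. She is shown either the first $r$ entries of her queue or her $r$ best pre-explored items.

**Reaching a queue.** Put $\alpha=\min\{1,r/(4d^*)\}$. Fix an item $i$, and condition on a set $A_T$ that meets $\mathcal N(i)$. Reveal $x_T,x_{T-1},\dots$ in that order.

Given $A_j$ and the later arrivals, $x_j$ is uniform in $A_j$. So $i$ is offered at step $j$ with probability $1/j$. If it is not, its trigger lies in $A_{j-1}$, and the argument continues. Thus $i$ is offered at some step with probability
$$1-\prod_{T/2<j\le T}\Big(1-\frac1j\Big)\ge\frac12.$$

Condition on the last such step being $j$, and on $x_j,\dots,x_T$. Let $v$ be the owner receiving that offer. The expected number of other items appended to her queue at step $j$ is at most $r/4$.

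The order of $A_{j-1}$ is still uniform. At an earlier step $j'$, given $A_{j'}$, she owns at most $D_{A_{j'}}$ items, and each is offered with probability $1/j'$. The expected number of other entries appended to her queue through step $j$ is therefore at most
$$\frac r4+\sum_{T/2<j'<j}\frac r{4j'}\le\frac r2.$$

By Markov's inequality, there are fewer than $r$ such entries with probability at least $1/2$. The offer of $i$ is accepted independently, with probability at least $\alpha$. So, given $A_T$, item $i$ is among the first $r$ entries of some user's queue with probability at least $\alpha/4$.

**Reaching the user.** Let $i$ be one of the $r$ best items of a user $u$. If $d_i=1$, then $u\in A_T$ with probability at least $1/2$, and the queue in question is hers. She is shown $i$ with probability at least $\alpha/16$.

Otherwise, fix another neighbor $w$ of $i$. We have $w\in A_T$ and $u\notin A_T$ with probability
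$$\frac{T(n-T)}{n(n-1)}\ge\frac14.$$
Condition on this event, on the first $T$ arrivals, and on the queues. Suppose $i$ is among the first $r$ entries of the queue of $v$. Either $v=u$, or $v$ precedes $u$ with probability at least $1/2$. Accounting for the coins, $u$ is shown $i$ with conditional probability at least $1/8$.

The overall probability is at least $\frac14\cdot\frac\alpha4\cdot\frac18=\alpha/128$. Multiply by the values and sum over her $r$ best items. ∎
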